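# Permanent Thrashing of Distributed LRU Caches with Geometric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov, Bai and Goseling proposed a distributed LRU policy for Poisson caches in the plane, in which a missed file is stored in the closest cache. Their simulations found it close to their optimal static placement. We prove that this fails when the catalog is small compared with the storage in range. Let there be $L$ files, caches of capacity $C<L$, and on average $x$ caches in range. The static placement misses with probability at most $e^{-Cx/L}$. For the distributed policy, the worst long-run miss probability over earlier request histories is $\Theta((L/C+\log x)/x)$. This holds for large $x$, Zipf exponents below one, and $2C\le L\le\kappa Cx$ with a small constant $\kappa$. For a fixed catalog, even a start from empty caches leaves a miss probability of order at least $x^{-3(C+1)/2}$ forever. Changing the eviction rule does not help, but changing the insertion rule does. For a fixed catalog and an empty start, inserting at random among the $k$ closest caches gives exponential decay in $x$ if and only if $kC\ge L$. When $L=o(Cx)$, random insertion over nearly the whole range attains the best possible exponent, $e^{-(1-o(1))x}$.

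## 1 Introduction

We consider caches that form a Poisson process in the plane and serve clients within a fixed distance. There are $L$ files, each cache holds $C$ of them, and a client has on average $x$ caches in range.

Avrachenkov, Bai and Goseling [1] determined the best static placement in which caches choose their contents independently. They also proposed a dynamic policy that needs no knowledge of popularities: a file that is not found in range is stored in the closest cache, which evicts by the Least Recently Used (LRU) rule. They compared this policy by simulation with the static optimum and with a single LRU cache of capacity $Cx$, and concluded that it is safe to deploy.

We examine that conclusion when storage is plentiful, that is, when $L$ is at most a small fraction of $Cx$. Here the single LRU cache eventually stops missing, and the static optimum misses with probability at most $e^{-Cx/L}$.

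The distributed policy behaves differently. The copies of several files can cover a neighborhood except for one small common hole. All misses in the hole are sent to the same few caches, where the files evict each other forever. The surrounding caches have free slots but never see a miss. We call such a configuration a trap.

First, we determine how much traps can cost after an arbitrary request history. For Zipf exponents below one, large $x$ and $2C\le L\le\kappa Cx$, the worst long-run miss probability has order $(L/C+\log x)/x$. For uniform popularity and $\log x\ll L/C\ll x$, it lies asymptotically between $0.226\,L/(Cx)$ and $0.907\,L/(Cx)$. This last lower bound needs no coordination among requests. It suffices that, for a while, clients come only from a suitable pattern of hot spots.

Next, we show that traps also form under the homogeneous traffic of [1]. For a fixed catalog and initially empty caches, the miss probability never falls below a constant times $x^{-3(C+1)/2}$.

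Finally, we determine how much freedom of insertion removes the traps. For a fixed catalog, a random choice among the $k$ closest caches does so exactly when $kC\ge L$. For $L=o(Cx)$, a wider choice gives miss probability $e^{-(1-o(1))x}$, and no policy can go below $e^{-x}$.

Section 2 reviews related work and Section 3 defines the model. Traps are constructed in Section 4. Section 5 treats arbitrary histories and Section 6 the start from empty caches. Section 7 gives the improved insertion rules, and Section 8 discusses the limits of the results.

## 2 Related work

Independent placement was optimized in [1] and by Błaszczyszyn and Giovanidis [2]. Coordinated placement with known popularities is studied in [3], and placement with spatial repulsion in [4].

The closest work on dynamic policies is that of Giovanidis and Avranas [5], whose multi-LRU-One policy also inserts in the closest cache. They analyze it by an approximation that treats the caches as independent. Leonardi and Neglia [6] give an approximation that retains the interaction between caches. Within it, Neglia et al. [7] prove that a variant of $q$LRU is asymptotically optimal. Insertion in a random cache in range appears in [5, 6], so that idea is not ours. Our bounds concern the exact dynamics and show how much the insertion rule matters.

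Rosensweig, Menasché and Kurose [8] showed by examples that the steady state of a cache network can depend on its initial state. We quantify this dependence for Poisson networks.

Two ideas come from other fields. Small holes bounded by three discs underlie the arguments of Pomeau [9] and Swendsen [10] on random sequential adsorption. The random ordering in the proof of Theorem 3 adapts the proof of the Caro–Wei bound [11].

## 3 Model and Notation

The caches form a Poisson process $\Phi$ of density $\lambda$. The connection radius is one, so $x=\pi\lambda$. We write $B(y,r)$ for a closed disc, $|\cdot|$ for area or length, $Q=[-\frac12,\frac12]^2$, and $\mathrm{Poi}(m)$ for a Poisson variable of mean $m$. The letters $c,K$ denote positive constants that may change from line to line.

As in the dynamic setting of [1], files consist of one chunk. Their popularities are $p_1\ge\dots\ge p_L>0$, and $C<L$. Requests form a Poisson process of unit intensity on $\mathbb R^2\times[0,\infty)$. Each asks for file $i$ with probability $p_i$, independently, and is handled instantly.

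A missed file is stored in a cache chosen uniformly from a set of candidates, to which we say the client can *write*. We study two insertion rules.

- Under $\mathsf N_k$ the candidates are the $k$ closest caches in range, or all caches in range if there are fewer.
- Under $\mathsf D_b$, with $0<b<1$, they are the caches within distance $b$.

If there is no candidate, nothing is stored. The policy of [1] is $\mathsf N_1$ with LRU eviction. We use only the following properties of LRU, which FIFO and random eviction share.

**Assumption 1.** A hit does not change the set of files in any cache. An insertion evicts one file if the cache is full, and none otherwise. The serving cache and the evicted file are chosen by a translation-invariant, possibly random, rule from the states of the caches in range of the client.

Interactions have finite range, so the usual graphical construction defines the process.

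A state is *admissible* if every copy of a file can be given an *anchor* such that:

- the anchor is a point that can write to the cache holding the copy;
- of any two copies of the same file, one has its anchor out of range of the other.

The empty state is admissible. Every request preserves admissibility, since a new copy can be anchored at the client who missed.

Initial states are admissible, independent of future requests, and jointly translation invariant with $\Phi$. Let $U_i(t)$ be the set of points that have no copy of file $i$ in range at time $t$. Put

$$f_t(y)=\sum_{i=1}^L p_i\mathbf 1\{y\in U_i(t)\},\qquad P_e(t)=\mathbb E f_t(0).$$

The worst long-run miss probability is

$$W=\sup\ \limsup_{T\to\infty}\frac1T\int_0^T P_e(t)\,dt,$$

where the supremum is over initial states. Our lower bounds use only states that are reached from empty caches by finitely many requests per unit area.

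Storing each file in each cache independently with probability $C/L$ gives miss probability $e^{-Cx/L}$, so the static optimum of [1] is at most this value. Every policy has $P_e(t)\ge e^{-x}$, the probability that no cache is in range.

Under $\mathsf N_k$, call a point $o$ *$\delta$-regular* if every point of $B(o,4)$ has at least $k$ caches within distance $\delta$. Call a cache *$\delta$-small* if all clients that can write to it lie within distance $\delta$ of it.

**Lemma 1.** *Let $0<\delta\le\frac12$.*

1. *A given point fails to be $\delta$-regular with probability at most $K\delta^{-2}\Pr\{\mathrm{Poi}(\lambda\delta^2/2)<k\}$.*
2. *If $o$ is $\delta$-regular, all caches in $B(o,3)$ are $\delta$-small.*
3. *Two copies of a file in $\delta$-small caches are more than $1-\delta$ apart.*

*Proof.* Tile the plane by squares of diameter $\delta$. The point $o$ is regular if each square meeting $B(o,4)$ contains $k$ caches, which gives (1). A client that can write to a cache in $B(o,3)$ lies in $B(o,4)$, which gives (2). Admissibility and the triangle inequality give (3). ∎

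## 4 Depots and Traps

In this section the rule is $\mathsf N_k$. We first identify groups of caches that never change, and then use them to enclose a hole.

A *depot* is a set of $\frac12$-small caches, of diameter at most $\frac12$, that together hold all $L$ files. A client that can write to one of these caches has all of them in range, and so cannot miss. Hence the contents of a depot never change.

**Lemma 2.** *Let $o$ be $\gamma$-regular with $\gamma\le\frac12$, let $A$ be a set of files, and let $H\subset H'\subset B(o,\gamma)$. Suppose that at some time:*

1. *for each $i\in A$, every point of $B(o,1+2\gamma)\setminus H'$ has in range a copy of $i$ that belongs to a depot;*
2. *no point of $H$ has a file of $A$ in range;*
3. *the clients in $H'$ can write to at most $n$ caches in total.*

*Then at all later times each point of $H$ has at most $nC$ files of $A$ in range.*

*Proof.* Consider a copy of $i\in A$ that is later in range of a point of $H$. By (2) it was inserted after the given time. Its cache lies in $B(o,1+\gamma)$ and is $\gamma$-small, so the client who missed was in $B(o,1+2\gamma)$. Depots never change, so by (1) that client was in $H'$. The copy therefore lies in one of the $n$ caches of (3). ∎

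We now give a concrete geometry, with $o$ as origin. Let $e_1,e_2,e_3$ be unit vectors at angles of $120^\circ$. Define six *zones*

$$Z_j=B(e_j,0.07),\qquad Z_{j+3}=B(-1.5e_j,0.07),\qquad j=1,2,3.$$

Their centers are at least $\sqrt{1.75}$ apart, so distinct zones are more than $1.1$ apart. For $0<h\le0.005$ and $j\le3$ let

$$S_j=\{z:\ 1+h\le|z|\le1+2h,\ \angle(z,e_j)\le0.05\text{ rad}\}\subset Z_j.$$

**Lemma 3.** *Let $o$ be $0.05$-regular. Suppose that the caches in each zone together hold all files. Suppose that each file of $A$ has a copy in each of $S_1,S_2,S_3$, and none at distance less than $1+h$ from $o$. If the clients in $B(o,10h)$ can write to at most $n$ caches, then at all later times each point $y$ with $|y|<h$ has at most $nC$ files of $A$ in range.*

*Proof.* Each zone is a depot. We apply Lemma 2 with $\gamma=0.05$, $H=\{|y|<h\}$ and $H'=B(o,10h)$. Only condition (1) needs checking.

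Let $|y|=r$, and let $z\in S_j$ make an acute angle $\alpha$ with $y$. Then

$$|y-z|^2\le1+5h-r(2\cos\alpha-r).$$

If $10h\le r\le0.8$, choose $e_j$ within $60^\circ$ of $y$. Then $2\cos\alpha\ge0.9$ and $r(0.9-r)\ge5h$, so $|y-z|\le1$.

If $0.8\le r\le1.1$, then $y$ is within $30^\circ$ of some $e_j$ or some $-e_j$. In the first case $2\cos\alpha\ge1.6$, and again $|y-z|\le1$. In the second case

$$|y+1.5e_j|^2\le r^2-2.59r+2.25<0.91^2,$$

so all of $Z_{j+3}$ is in range of $y$. ∎

## 5 Arbitrary Request Histories

In this section the rule is $\mathsf N_1$. Subsection 5.1 gives a general lower bound. Subsection 5.2 obtains an explicit constant from a simpler kind of history. Subsection 5.3 gives the matching upper bound.

### 5.1 A general lower bound

**Theorem 1.** *There are absolute constants $c,\kappa,x_0>0$ with the following property. Let $x\ge x_0$ and $L\le\kappa Cx$, and let $n\ge1$ be an integer with $nC<L$. Then some initial state satisfies*

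$$P_e(t)\ge c\,\frac{n+\log x}{x}\sum_{i=nC+1}^{\min(L,\,2nC)}p_i\qquad\text{for all }t\ge0.$$

*Proof.* Let $A=\{1,\dots,\min(L,2nC)\}$, and define $h$ by

$$m:=x(22h)^2=(n+\log x)/8.$$

Then $h\le0.005$ for small $\kappa$ and large $x$. Tile the plane by squares of side $6$, with a uniform random shift. In the central unit square of each tile, fix a grid of disjoint discs of radius $22h$. Their number is of order $h^{-2}$, and is at most $x$.

Call the center $o$ of such a disc *sparse* if the disc contains at most $n$ caches, at least one of them in $B(o,h)$. The clients in $B(o,10h)$ then write only to caches in $B(o,21h)$, hence to at most $n$ caches.

A tile has a sparse center with probability at least $3/4-o(1)$. If $n\ge\log x$, this follows for a single disc from Markov's inequality, since $m\le n/4$ and $xh^2\to\infty$. If $n<\log x$, each center is independently sparse with probability at least $xh^2e^{-m}\ge x^{-1/4}$, and there are at least $cx/\log x$ centers.

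Around any center, the mean number of caches in $S_j$ is at least $\lambda h/10\ge\max(4n,c\sqrt x)$. In a zone it is at least $8L/C$. Both bounds hold once $\kappa$ is small. By the Chernoff bound, Lemma 1 and a union bound, with probability $1-O(xe^{-c\sqrt x})$ every center of the tile has these properties:

- it is $0.05$-regular;
- each of its sets $S_j$ contains at least $2n$ caches;
- each of its zones contains at least $4L/C\ge2n+\lceil L/C\rceil$ caches.

So with probability at least $1/2$ the tile has a sparse center with these properties. Take the first one, and store one copy of each file in each of its six zones. For $j\le3$, put the files of $A$ in $S_j$. Leave all other caches empty.

Copies of the same file are more than one apart. The state is therefore reached by letting a client at each used cache request the files which that cache is to hold.

By Lemma 3, each point within distance less than $h$ of a chosen center always has at most $nC$ files of $A$ in range. There, $f_t$ is at least the sum in the statement. These points cover a fraction at least $\pi h^2/72$ of the plane. ∎

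For the same parameters, other histories give a much better result. Take a randomly shifted square lattice of spacing $1.2$. Store the catalog once within distance $0.05$ of each lattice point, wherever there are enough caches. Except with probability $Ke^{-cx}$, the group nearest to the origin is a depot, and it lies wholly in range. Then $P_e(t)\le Ke^{-cx}$ for all $t$. The policy thus never forgets its initial state.

### 5.2 Traps caused by hot spots

**Theorem 2.** *Let $x\to\infty$ with $\log x=o(L/C)$ and $L/C=o(x)$, and put $\tau=\sum_{i>L/2}p_i$. There is a randomly shifted periodic set $R$, independent of the caches, with the following property. Start from empty caches, and for a sufficiently long period admit only the requests that arrive in $R$. Take the resulting state as the initial state. Then*

$$P_e(t)\ge\Big(\frac{\pi}{4\sqrt3}-o(1)\Big)\,\tau\,\frac{L}{Cx}\qquad\text{for all }t\ge0.$$

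*Proof.* Fix a small $\varepsilon>0$ and unit vectors $u,v$ at an angle $\varphi\in(60^\circ,90^\circ)$. Fix $\gamma>0$ with $1+2\gamma<2\sin(\varphi/2)$. Let

$$P(a)=\{y:\ |y\cdot u|\le ah,\ |y\cdot v|\le ah\},$$

and define $h$ by $\lambda|P(1+4\varepsilon)|=L/(2C)$. Then $h\to0$ and $\lambda h^2/\log x\to\infty$.

Place a rectangle at each point $(1+h)(lu+mv)$ with $l,m$ integers and $l+m$ odd. Its half-width is $\varepsilon h/2$, measured along $u$ if $l$ is odd and along $v$ if $m$ is odd. Its half-length in the perpendicular direction is $h^{2/3}$. Let $R$ be the union of the rectangles, with a uniform random shift. Their centers are at least $|u-v|=2\sin(\varphi/2)>1$ apart.

The traps will sit at the points with $l$ and $m$ both even. Take one of them as the origin $o$, and put $\delta=\varepsilon h/2$. With probability $1-o(1)$:

- $o$ is $\delta$-regular, by Lemma 1;
- each of the four rectangles at $\pm(1+h)u$ and $\pm(1+h)v$ contains at least $L/C$ caches, since its area is of order $h^{5/3}\gg h^2$;
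- $P(1+3\varepsilon)$ contains at most $L/(2C)$ caches.

We work on this event. During the first period, every copy in $B(o,3)$ lies within $\delta$ of the rectangle from which it was requested. The rectangles enlarged by $\delta$ have diameter $o(1)$ and are more than one apart. Hence a request in one of the four rectangles misses exactly when its file is absent from the enlarged rectangle. In particular, no file is held there twice.

While some file is absent, some cache in the rectangle is not full. Given $\Phi$, it receives absent files at a rate bounded away from zero. Such an insertion increases the number of files held, and no insertion decreases it. So each of the four enlarged rectangles almost surely becomes a depot. Choose the period so long that this has happened with probability $1-o(1)$.

We apply Lemma 2 with $A$ the whole catalog, $H=P(1-2\varepsilon)$ and $H'=P(1+2\varepsilon)$. Condition (3) holds with $n\le L/(2C)$.

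For (2), let $z$ lie in the enlarged rectangle at $(1+h)u$ and let $y\in H$. Then $(z-y)\cdot u\ge1+\varepsilon h$. The other three rectangles are symmetric, and all remaining ones are at distance at least $\sqrt3-o(1)$ from $o$.

For (1), let $y\in B(o,1+2\gamma)\setminus H'$ and $\mu=\max(|y\cdot u|,|y\cdot v|)$. Then $\mu>(1+2\varepsilon)h$ and $\mu\ge|y|\sin(\varphi/2)$. By symmetry assume $\mu=y\cdot u$. For $z$ as above,

$$|y-z|^2-1\le|y|^2+4h^{2/3}|y|-2\mu+(2+2\varepsilon+o(1))h.$$

If $|y|\le\sqrt h$, the first two terms are $o(\mu)$, so the right side is negative. Otherwise it is at most $|y|\,(1+2\gamma-2\sin(\varphi/2)+o(1))<0$.

Thus $f_t\ge\tau$ on $H$ for all $t$. There is one trap site per area $4(1+h)^2\sin\varphi$, so

$$P_e(t)\ge(1-o(1))\Big(\frac{1-2\varepsilon}{1+4\varepsilon}\Big)^2\frac{\tau L}{8C\lambda\sin\varphi}.$$

Now let $\varepsilon\to0$ and $\varphi\to60^\circ$ sufficiently slowly. ∎

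### 5.3 A matching upper bound

We use two classical results. By Thue's theorem [12], a stationary point process whose points are at least $d$ apart has density at most $2/(\sqrt3d^2)$. By the multivariate Mecke formula [13], for nonnegative $g$,

$$\mathbb E\sum_{z_1,\dots,z_m\in\Phi\text{ distinct}}g(z_1,\dots,z_m,\Phi)=\lambda^m\int\mathbb E\,g(z_1,\dots,z_m,\Phi\cup\{z_1,\dots,z_m\})\,dz.$$

**Theorem 3.** *For every $\varepsilon>0$ there is $K_\varepsilon$ such that, for all $L$, $C$, popularities $p$ and $x\ge2$,*

$$W\le\Big(\frac{2\pi}{\beta\sqrt3}+\varepsilon\Big)\frac{L}{Cx}+K_\varepsilon\frac{\log x}{x}.$$

*Here $\beta=1$ in general and $\beta=4$ for uniform popularity.*

*Proof.* Fix $\delta\le\frac12$. We replace uncovered area by a count of uncovered caches, and then treat the caches that are full and those that are not separately.

*From area to caches.* Put $w=166\,\delta^{-1}\log x$. For a tuple of at most $81$ distinct caches in $B(0,2)$, let $U$ be the part of $Q$ that is out of range of all of them. Call the tuple bad if

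$$\lambda|U|>(1+\delta)\Phi(U)+w.$$

Since $1-e^{-\delta}\ge\delta/(1+\delta)$, for every $m\ge0$ we have

$$\Pr\{(1+\delta)\mathrm{Poi}(m)<m-w\}\le\exp\Big(\frac{\delta(m-w)}{1+\delta}-m(1-e^{-\delta})\Big)\le x^{-83}.$$

The caches of the tuple lie outside $U$. By the Mecke formula, a bad tuple therefore exists with probability $O(x^{-2})$.

If $0$ is $\delta$-regular, the copies of a file in $B(0,2)$ are more than $\frac12$ apart, so there are at most $81$ of them. Each set $U_i(t)\cap Q$ is then of the form $U$. Summing over files gives

$$P_e(t)\le\frac{1+\delta}{\lambda}\,\mathbb E\sum_{z\in\Phi\cap Q,\ z\ \delta\text{-small}}f_t(z)+K_\delta\frac{\log x}{x}.\tag{1}$$

*Caches that are not full.* Let $a_z$ be the area of the set of clients whose closest cache is $z$ and who have the same caches in range as $z$. Almost surely $a_z>0$. Insertions at $z$ occur at rate at least $a_zf_t(z)$, and at most $C$ of them occur while $z$ is not full. Given $\Phi$, the expected average of $f_t(z)\mathbf 1\{z\text{ not full}\}$ over $[0,T]$ is thus at most $\min(1,C/(a_zT))$. By dominated convergence, these terms vanish in the long-run average of (1).

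*Full caches.* Fix $t$ and order the files uniformly at random. Put a full $\delta$-small cache $z$ in a set $J$ if the first file that is in range of $z$ is stored at $z$.

Suppose that two caches of $J$ are within distance one. Each has the other's first file in range, so their first files coincide. By Lemma 1 the caches are more than $1-\delta$ apart. Hence $J$ has density at most $2/(\sqrt3(1-\delta)^2)$.

If $L_z$ distinct files are in range of $z$, then $z\in J$ with probability $C/L_z$. This is always at least $Cf_t(z)/L$. For uniform popularity $L_z=L(1-f_t(z))$, and $1/(1-f)\ge4f$ shows that it is at least $4Cf_t(z)/L$. Therefore

$$\mathbb E\sum_{z\in\Phi\cap Q,\ z\text{ full and }\delta\text{-small}}f_t(z)\le\frac{L}{\beta C}\cdot\frac{2}{\sqrt3(1-\delta)^2}.$$

Insert this in (1) and take $\delta$ small. ∎

**Corollary 1.** *Under $\mathsf N_1$ the following hold as $x\to\infty$.*

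1. *For Zipf popularity with exponent $0\le s<1$ and $2C\le L\le\kappa Cx$, we have $W=\Theta((L/C+\log x)/x)$. The constants depend only on $s$.*
2. *For fixed $L$, $C$ and $p$, we have $W=\Theta(\log x/x)$.*
3. *For uniform popularity with $\log x=o(L/C)$ and $L/C=o(x)$,*

$$\frac{\pi}{8\sqrt3}-o(1)\le\frac{Cx}{L}\,W\le\frac{\pi}{2\sqrt3}+o(1).$$

*Proof.* The upper bounds follow from Theorem 3. For (1), use Theorem 1 with $n=\lfloor L/(2C)\rfloor\ge L/(4C)$. Each $p_i$ is at least $(1-s)/L$, so the sum there is at least $(1-s)/4$. For (2), use $n=1$. For (3), use Theorem 2 with $\tau\ge\frac12$. ∎

## 6 Initially Empty Caches

We now keep the traffic homogeneous at all times, so that traps must arise by chance.

**Theorem 4.** *Fix $L$, $C$, $p$ and $k$ with $kC<L$. There is $c>0$, depending on these parameters, such that under $\mathsf N_k$, from empty caches and for all large $x$,*

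$$P_e(t)\ge c\,x^{-3(kC+1)/2}\qquad\text{for all }t\ge1.$$

*Proof.* Let $h=x^{-1/2}$ and $A=\{1,\dots,kC+1\}$. Take the zones of Section 4 around the origin. For each file $i$ and each $j\le6$ we choose a target set $T_{ij}$.

- For $i\in A$ and $j\le3$, it consists of the points with $1+4h/3\le|y|\le1+5h/3$ whose signed angle to $e_j$ lies in $I_i$. The $I_i$ are fixed disjoint closed intervals of positive length in $(-0.04,0.04)$.
- The other targets are fixed disjoint closed discs in the interior of $Z_j$ that do not meet the unit circle.

For large $x$ the $h/3$-neighborhoods of the targets are disjoint from each other and from $B(0,22h)$. They lie in $S_j$ in the first case and in $Z_j$ in the second.

Let $T'_{ij}$ be the set of points of $T_{ij}$ that have at least $k$ caches within distance $h/3$. Then

$$\mathbb E|T'_{ij}|=|T_{ij}|\Pr\{\mathrm{Poi}(1/9)\ge k\}.$$

Consider two events.

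- $E_1$: the disc $B(0,22h)$ contains exactly $k$ caches, all in $B(0,h)$.
- $E_2$: during $[0,1]$ the requests in $B(0,4)$ consist of exactly one request for file $i$ in $T'_{ij}$, for each pair $(i,j)$.

The probability of $E_1$ is a positive constant. Given $\Phi$, the probability of $E_2$ is $e^{-16\pi}\prod_{i,j}p_i|T'_{ij}|$. The event $E_1$ and the areas $|T'_{ij}|$ depend on $\Phi$ in disjoint regions, so they are independent. Exactly $3|A|$ targets have area of order $h$, and the others have constant area. Hence

$$\Pr(E_1\cap E_2)\ge ch^{3|A|}.$$

By Lemma 1, we may also require the origin to be $0.05$-regular, at an exponentially small loss.

On this event, requests outside $B(0,4)$ create copies only outside $B(0,3)$, which are out of range of all zones. Each of the $6L$ prescribed requests therefore misses. Its file is stored within distance $h/3$, in a cache used by no other request. By $E_1$, all clients in $B(0,10h)$ write to the same $k$ caches.

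Lemma 3 applies at time $1$ with $n=k$. From then on, some file of $A$ is always out of range of the origin, so $f_t(0)\ge p_{kC+1}$. ∎

For $k=1$, the ratio between the miss probabilities of the distributed policy and the static optimum of [1] is thus at least $cx^{-3(C+1)/2}e^{Cx/L}$.

## 7 Insertion Rules without Traps

We show that misses die out wherever a client who misses can always write to a cache with a free slot.

**Lemma 4.** *Let $G$ be an event determined by $\Phi$. Suppose that on $G$, in every admissible state in which some file is out of range of the origin, the origin can write to a cache that is not full. Then $W\le1-\Pr(G)$.*

*Proof.* Let $q_t(y)$ be the probability that a miss at $y$ at time $t$ is stored in a cache that is not full. Clients in $Q$ cause at most $C\,\Phi(B(0,2))$ such insertions in total. By translation invariance,

$$\int_0^\infty\mathbb E[f_t(0)q_t(0)]\,dt\le4Cx.$$

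Let $G_m$ be the part of $G$ on which the origin has at most $m$ candidates. There $f_t(0)\le mf_t(0)q_t(0)$. So the long-run average of $\mathbb E[f_t(0)\mathbf 1_{G_m}]$ is zero, and $W\le1-\Pr(G_m)$. Let $m\to\infty$. ∎

**Theorem 5.** *The following hold for every popularity distribution.*

1. *Under $\mathsf N_k$ with $kC\ge L$, we have $W\le K\Pr\{\mathrm{Poi}(x/(18\pi))<k\}$.*
2. *Under $\mathsf D_{1/3}$, we have $W\le\Pr\{\mathrm{Poi}(x/9)\le L/C\}$.*
3. *If $\eta=(L/(Cx))^{1/3}\to0$, then under $\mathsf D_{1-\eta}$ we have $e^{-x}\le W\le e^{-(1-o(1))x}$.*

*Proof.* For (1), let $G$ be the event that the origin is $\frac13$-regular. Its $k$ candidates are then at most $\frac23$ apart, so by Lemma 1 they hold distinct files. If some file is out of range, they hold fewer than $L\le kC$ files, and one of them is not full. Apply Lemmas 4 and 1.

Under $\mathsf D_b$, copies of a file are more than $1-b$ apart. Let $M_b$ be the largest number of points in $B(0,b)$ with this separation. At most $M_bL/C$ caches in $B(0,b)$ are full, so Lemma 4 gives

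$$W\le\Pr\{\mathrm{Poi}(b^2x)\le M_bL/C\}.$$

Since $M_{1/3}=1$, this proves (2).

For (3), a comparison of areas gives $M_{1-\eta}\le4/\eta^2$. Hence $M_{1-\eta}L/C\le4\eta x$, and for small $\eta$ the Chernoff bound gives

$$W\le\exp\Big(-(1-\eta)^2x+4\eta x\log\frac{e}{4\eta}\Big).\qquad∎$$

Theorem 4 and part (1) of Theorem 5 give an exact threshold.

**Corollary 2.** *Fix $L$, $C$, $p$ and $k$, and start from empty caches. The long-run miss probability of $\mathsf N_k$ decays exponentially in $x$ if and only if $kC\ge L$.*

## 8 Discussion

When the catalog is a small fraction of the storage in range, the insertion rule can decide the long-run performance. Take uniform popularity and a large fixed value of $Cx/L$. As $x$ grows, insertion in the closest cache can keep a miss probability of order $L/(Cx)$. Random insertion within a third of the range makes it exponentially small in $x$ after every history.

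Our lower bounds need the whole catalog to fit in a depot. They say nothing about the range simulated in [1], where $L$ is several times larger than $Cx$, and they do not contradict those simulations. The constants in Theorems 1 and 4 are very small, and we have not optimized them. Our upper bounds concern long-run averages and give no useful rate of convergence.

For initially empty caches we have not proved an upper bound that matches Theorem 4. The heuristic count of small holes in [9, 10] suggests that the exponent $3(C+1)/2$ is exact for $\mathsf N_1$. It is also open how long traps survive when a tail of rarely requested files slowly erodes the depots.
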